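# Efficient Partial Correlation Inference under Weak Dense Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact efficiency bound for a Gaussian partial correlation when the conditioning variables outnumber the observations and the confounding factors are too weak to be learned. The model has a fixed number of relevant eigendirections whose eigenvalues are of the order of the spectral detection threshold. They may lie above, at or below that threshold, and their loadings satisfy a rank condition. The remaining directions must have negligible ridge bias. Apart from $o(n)$ arbitrary eigenvalues, their spectrum is either asymptotically flat with $\lim p/n>1$, or uniformly small relative to the threshold, which forces $p/n\to\infty$.

In this model the efficient variance is an explicit function of the solution of a matrix Riccati equation. We prove a local asymptotic minimax bound and a power envelope, both with the eigenvectors unknown. A closed-form combination of $N$ ridge fits gives asymptotically exact tests and intervals once $N$ exceeds the number of weak factors. Its variance approaches the bound geometrically in $N$. It needs no sparsity, sample splitting or alignment of the two regressions. Finally, at the null with $p/n\to\infty$, rank-one alignment gives the fastest possible growth of the bound as the factors weaken.

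## 1. Introduction

The partial correlation of $Y$ and $X$ given $Z\in\mathbb R^p$ is the correlation left once both variables have been regressed on $Z$. For Gaussian data it vanishes exactly under conditional independence. When $p$ exceeds the sample size $n$, both regressions interpolate the data, so inference must rest on some structure.

Under sparsity, efficient inference is available (Ren et al., 2015). A bounded condition number alone is not enough. Explained variance cannot be estimated consistently when $p$ is polynomially larger than $n$ (Verzelen and Gassiat, 2018; Kong and Valiant, 2018). For a single coefficient, the minimax rate is slower than $n^{-1/2}$ already when $p/n$ tends to a constant above one (Lu, 2026).

Lin, Zhou, Shi and Sun (2026) use dense dependence among the covariates instead of sparsity. They learn a one-dimensional projection by ridge regression and test on a second sample. Their result requires collinear regression vectors, which they call rank-one alignment, and a direction error of $o(n^{-1/4})$. They note that their projection is optimal for a population retention criterion, and they make no claim of optimal variance or power.

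Work on factor-augmented regression likewise relies on factors that can be estimated accurately (Bai and Ng, 2006, 2023). For example, the bias expansions of Jiang, Uematsu and Yamagata (2025) assume signal eigenvalues much larger than both $\sqrt p$ and $p/\sqrt n$. Principal components stop being consistent at the far smaller scale $\sqrt{p/n}$ (Baik, Ben Arous and Péché, 2005; Paul, 2007). Bhattacharya, Dey and Mukherjee (2022) study the consequences for adjusted tests, and Zhu (2019) shows that factor strength affects efficiency in panel regression. Likelihood theory below the threshold has been developed for detecting a spike in $Z$ alone (Onatski, Moreira and Hallin, 2013).

We ask what the best estimator and test of a partial correlation are at this smaller scale. Under Assumptions 1–3 below, which allow finitely many such weak factors, we give three answers.

First, the efficient variance $\sigma_*^2$ is given by a Riccati equation. With unknown eigenvectors, no estimator has smaller local minimax risk, and no test has greater worst-case local power, than this variance permits (Theorem 2). One formula and one proof cover both sides of the detection threshold. To our knowledge, this is the first exact efficiency bound for a partial correlation in this regime.

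Second, an explicit estimator is asymptotically normal, has a consistent standard error, and comes within $O(q^N)$ of the bound for some $q<1$ (Theorem 1). It needs only an upper bound on the number of weak factors.

Third, alignment makes the problem harder. Take the null with $p/n\to\infty$, and let $r$ factors have strength $\vartheta$ relative to the threshold. As $\vartheta\to0$, the bound has order $\vartheta^{-4r}$ under alignment with both regressions nonzero. For distinct strengths and almost all loadings it has order $\vartheta^{-4\lceil r/2\rceil}$ (Proposition 4).

The estimator uses the fact, central to Lin et al. (2026), that a residual covariance has a second-order error in the regression direction. We apply it to combinations of *population* ridge residuals, whose covariances can be estimated although the residuals themselves cannot. Complex ridge penalties are also used by Lu (2026), and our variance penalty is generalized cross-validation (Golub, Heath and Wahba, 1979). For the lower bound we add terms with zero conditional mean to the complete-data score, in the spirit of Stam (1959). These terms come from rotations that leave the Gram matrix unchanged.

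Section 2 gives the model and the variance formula, and Section 3 states the results. Section 4 contains examples, Section 5 discusses limitations, and the appendices contain the proofs.

## 2. Model setup and the efficient variance

### 2.1 Model setup and the inferential target

We observe $n$ independent copies of a centered, nondegenerate Gaussian vector $(W,Z)$, whose law may depend on $n$. Here $W\in\mathbb R^m$ has first coordinates $Y,X$, and $m\ge2$ is fixed. Any further coordinates are auxiliary responses. An unknown mean can be removed by an orthogonal transformation at the cost of one observation. The target is

$$\rho_n=\rho(\Gamma_n),\qquad \Gamma_n=\operatorname{cov}(W\mid Z),\qquad \rho(\Gamma)=\Gamma_{12}/\sqrt{\Gamma_{11}\Gamma_{22}}.$$

Fix $r\ge0$. Let the orthonormal columns of an unknown $U\in\mathbb R^{p\times r}$ span an invariant subspace of $\Sigma=\operatorname{cov}(Z)$, and put $H=(U^\top\Sigma U)^{-1/2}U^\top Z$. Let $\lambda_j$ and $\eta_j$, $j\le p-r$, be the eigenvalues and standardized principal components on the orthogonal complement. Then

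$$W=B_n^\top H+\sum_j b_j\eta_j+\varepsilon,\qquad \varepsilon\sim N(0,\Gamma_n),\tag{1}$$

with $H$, the $\eta_j$ and $\varepsilon$ independent.

**Assumption 1 (Bulk spectrum).** There are $\delta\in[0,1)$ and a set $\mathcal B$ containing all but $o(n)$ of the indices $j$ such that

$$\max_{j\in\mathcal B}|\lambda_j/\kappa-\delta|\to0,\qquad\text{where }\ \kappa^2=\frac1n\sum_{j\in\mathcal B}\lambda_j^2 .$$

**Assumption 2 (Weak factors).** We have $\Gamma_n\to\Gamma\succ0$, $B_n\to B$ and $S_n:=U^\top\Sigma U/\kappa\to S\succ0$, and

$$\operatorname{rank}[B,SB,\dots,S^{r-1}B]=r.\tag{2}$$

**Assumption 3 (Ridge bias outside the weak factors).**

$$\sqrt n\sum_j|b_j|^2\Big(\frac{\kappa}{\kappa+\lambda_j}\Big)^2\to0.$$

If $\delta>0$, Assumption 1 says that the bulk is asymptotically flat and $p/n\to\delta^{-2}$. If $\delta=0$, the bulk may have any shape. For example, any eigenvalues in a fixed compact subset of $(0,\infty)$ qualify when $p/n\to\infty$. Eigenvalues outside $\mathcal B$ are unrestricted.

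For a flat bulk, the detection threshold corresponds to an eigenvalue $1+\delta$ of $S$. Condition (2) says that no eigenvector of $S$ is unrelated to $W$ in the limit, so that $r$ is minimal.

Assumption 3 is the analogue of the quarter-rate bias condition of Lin et al. (2026), at penalty $\kappa$ and with $r$ directions exempted. It permits strong relevant factors. When all $b_j=0$, (1) is the model of $r$ relevant components (Helland, 1990; Cook, Helland and Su, 2013).

### 2.2 A Riccati equation for the efficient variance

Put

$$\Phi=\delta I_r+(1-\delta^2)S^{-1},\qquad \Psi=(1-\delta^2)S^{-1}B,$$

and consider

$$P=I_r+\Phi\big(P^{-1}+\Psi\Gamma^{-1}\Psi^\top\big)^{-1}\Phi.\tag{3}$$

This is the discrete algebraic Riccati equation for the pair $(\Phi,\Psi)$, with state cost $I_r$ and control cost $\Gamma$. The pair is controllable by (2). For a controllable pair and positive definite costs, the equation has a unique positive definite solution (Lancaster and Rodman, 1995).

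Write $\rho=\rho(\Gamma)$, and let $D$ be the symmetric gradient of $\rho(\cdot)$ at $\Gamma$. Its entries are $D_{12}=D_{21}=1/(2\sqrt{\Gamma_{11}\Gamma_{22}})$ and $D_{ii}=-\rho/(2\Gamma_{ii})$ for $i=1,2$, and zero otherwise. Define

$$V=\Gamma+\Psi^\top P\Psi,\qquad
\sigma_*^2=\frac{2\operatorname{tr}(DVDV)-\delta^2(1-\rho^2)^2}{1-\delta^2}.\tag{4}$$

Since $2\operatorname{tr}(D\Gamma D\Gamma)=(1-\rho^2)^2$, the case $r=0$ gives the classical oracle variance. If $m=2$ and $r\ge1$, then $D$ is invertible and $V-\Gamma$ is nonzero and positive semidefinite, so $\sigma_*^2$ is strictly larger. At $\rho=\delta=0$,

$$\sigma_*^2=\frac{V_{11}V_{22}+V_{12}^2}{\Gamma_{11}\Gamma_{22}}.\tag{5}$$

For $\delta=0$, the matrix $Q=P^{-1}$ satisfies $Q=I-(I+SQS+B\Gamma^{-1}B^\top)^{-1}$. This has the form of the overlap equation in Bayesian low-rank estimation (Lesieur, Krzakala and Zdeborová, 2017). Our proofs do not use that connection.

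## 3. Optimal estimation and hypothesis testing

### 3.1 A feasible estimator

Let $\mathbf W$ and $\mathbf Z$ be the data matrices, and let $K=\mathbf Z\mathbf Z^\top$. A superscript $*$ denotes conjugate transpose. For even $N$, let $t_1,\dots,t_N$ be the points $4l/N-1\pm\mathrm i$, $1\le l\le N/2$.

**Algorithm 1.**

1. Put $\hat x_k=\mathrm{med}+t_k\,\mathrm{IQR}$, using the median and interquartile range of the eigenvalues of $K$. Let $R_k=(\hat x_kI-K)^{-1}$.

2. Form the Hermitian matrices with $m\times m$ blocks
$$\hat{\mathcal G}_{kl}=\frac{\mathbf W^\top R_k^*R_l\mathbf W}{\operatorname{tr}(R_k^*R_l)},\qquad
\hat{\mathcal H}_{kl}=\frac{n\,\mathbf W^\top R_k^*R_l\mathbf W}{\operatorname{tr}R_k^*\,\operatorname{tr}R_l}.$$

3. Let $\mathbb 1$ be the stack of $N$ copies of $I_m$, and put $\mathcal T=\hat{\mathcal G}+n^{-1/3}\hat{\mathcal H}$. Compute
$$\hat a=\mathcal T^{-1}\mathbb 1(\mathbb 1^\top\mathcal T^{-1}\mathbb 1)^{-1},\qquad
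\hat\Gamma=\hat a^*\hat{\mathcal G}\hat a,\qquad \hat\rho_N=\rho(\hat\Gamma).$$

4. Let $\hat D$ be the gradient at $\hat\Gamma$, and let $\hat\Omega(y)$ have $(l,k)$ block
$$\frac{n\,\hat a_l\hat D\hat a_k^*}{(\overline{\hat x_k}-y)(\hat x_l-y)\operatorname{tr}(R_k^*R_l)}.$$
Put $\hat\sigma_N^2=\frac2n\sum_y\operatorname{tr}\{(\hat\Omega(y)\hat{\mathcal G})^2\}$, summing over the eigenvalues $y$ of $K$.

The outputs are real because the nodes come in conjugate pairs. If a step is undefined or $\hat\sigma_N^2\le0$, return $\hat\rho_N=0$ and $\hat\sigma_N=1$.

**Theorem 1 (Feasible inference).** *Suppose that Assumptions 1–3 hold, and fix an even $N>r$. There is $\sigma_N>0$, depending only on $(N,\delta,\Gamma,B,S)$, such that*

$$\sqrt n(\hat\rho_N-\rho_n)\xrightarrow{d}N(0,\sigma_N^2),\qquad \hat\sigma_N\xrightarrow{p}\sigma_N.$$

*Moreover, $|\sigma_N^2-\sigma_*^2|\le c\,q^N$, where $c<\infty$ and $q<1$ depend only on $(\delta,\Gamma,B,S)$.*

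The theorem applies along every sequence satisfying the assumptions, including local alternatives.

### 3.2 The efficiency bound

Fix $(\Gamma,B,S)$ as in Assumption 2 and any array $(\lambda_j)$ satisfying Assumption 1. Put

$$C=\begin{pmatrix}\Gamma+B^\top B&B^\top S^{1/2}\\ S^{1/2}B&S\end{pmatrix}.$$

Given a symmetric matrix $\Delta$, a real number $h$ and an orthogonal $p\times p$ matrix $O$, let $\mathbb P_{h,O}$ be the law of $n$ observations generated by

$$(W,L)\sim N(0,C+h\Delta/\sqrt n),\qquad Z=O\big(\sqrt\kappa\,L^\top,\sqrt{\lambda_1}\eta_1,\dots,\sqrt{\lambda_{p-r}}\eta_{p-r}\big)^\top .$$

Here the $\eta_j$ are standard normal, independent of each other and of $(W,L)$. For bounded $h$, these laws satisfy Assumptions 1–3. Let $\rho_{n,h}$ be their partial correlation, and let $\bar{\mathbb P}_h$ be their average over Haar-distributed $O$.

**Theorem 2 (Efficiency bound).** *There is a matrix $\Delta$ for which $\rho_{n,h}=\rho+h\sigma_*^2/\sqrt n+O(1/n)$ and, under $\bar{\mathbb P}_0$,*

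$$\log\frac{d\bar{\mathbb P}_h}{d\bar{\mathbb P}_0}=h\theta_n-\frac{h^2\sigma_*^2}{2}+o_p(1),\qquad \theta_n\xrightarrow{d}N(0,\sigma_*^2),\tag{6}$$

*for every $h$. Consequently, if $\ell\ge0$ is bounded, continuous, even and nondecreasing on $[0,\infty)$, then*

$$\lim_{t\to\infty}\liminf_{n\to\infty}\ \inf_{\tilde\rho}\sup_{|h|\le t,\,O}\mathbb E_{h,O}\,\ell\{\sqrt n(\tilde\rho-\rho_{n,h})\}=\mathbb E\,\ell\{N(0,\sigma_*^2)\},\tag{7}$$

*where the infimum is over all estimators.*

The estimators in (7) may know $r$ and every $\lambda_j$. Algorithm 1 approaches the same risk without this knowledge. Let $z_\tau$ denote the standard normal $\tau$-quantile.

**Corollary 3 (Intervals and optimal tests).** *Under the conditions of Theorem 1, the interval $\hat\rho_N\pm z_{1-\alpha/2}\hat\sigma_N/\sqrt n$ has coverage $1-\alpha+o(1)$. If $\sqrt n\rho_n\to b\ge0$, the test that rejects when $\sqrt n\hat\rho_N>z_{1-\alpha}\hat\sigma_N$ has limiting rejection probability*

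$$\Pr\{N(0,1)>z_{1-\alpha}-b/\sigma_N\}.$$

*Conversely, take $\rho=0$ in Theorem 2. Any tests $\phi_n$ with $\limsup_n\sup_O\mathbb E_{0,O}\phi_n\le\alpha$ satisfy, at $h=b/\sigma_*^2$,*

$$\limsup_n\inf_O\mathbb E_{h,O}\phi_n\le\Pr\{N(0,1)>z_{1-\alpha}-b/\sigma_*\}.$$

### 3.3 The cost of rank-one alignment

Let $m=2$, write $B=(B_Y,B_X)$, and put $S=\vartheta S_0$. For $A\in\{Y,X\}$ define

$$k_A=\min\{k\ge0:\ B_A\in\operatorname{col}[S_0B,\dots,S_0^kB]\}.$$

Condition (2) gives $k_A\le r$.

**Proposition 4.** *Let $m=2$ and $\rho=\delta=0$, and fix $(\Gamma,B,S_0)$ satisfying (2). As $\vartheta\to0$,*

$$\sigma_*^2\asymp\vartheta^{-2(k_Y+k_X)}.$$

*If $B_Y$ and $B_X$ are nonzero and collinear, then $k_Y=k_X=r$. If $S_0$ has distinct eigenvalues, then $k_Y=k_X=\lceil r/2\rceil$ for Lebesgue-almost every $B$.*

With two weak factors, the variance therefore grows like $\vartheta^{-8}$ at aligned points and like $\vartheta^{-4}$ at generic ones. The statement concerns the bound (4), so $n\to\infty$ is taken first. Alignment is here a property of the true law and is not assumed known.

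## 4. Explicit examples

**A coordinate-dense one-factor model.** Take the model of Lin et al. (2026, Section 3.4): $\Sigma=I+\ell\ell^\top$, $Y=-H+\varepsilon_1$ and $X=H+\varepsilon_2$. Their loadings have $\|\ell\|^2\asymp p$. With $p/n\to\infty$, this is our case $r=0$ and gives the oracle variance.

Now weaken the loadings, keeping all $|\ell_j|$ equal, so that $\|\ell\|^2\sim\vartheta\sqrt{p/n}$. Their ridge bias vanishes only if the penalty is $o(\sqrt{p/n})$. Their effective dimension is then much larger than $n$, so no penalty meets their conditions.

Our assumptions hold with $r=1$, $\delta=0$ and $S=\vartheta$. At $\Gamma=I_2$, equation (3) becomes $2P^2+(\vartheta^2-3)P-\vartheta^2=0$. Hence

$$\sigma_*^2=(1+\tau)^2+\tau^2,\qquad \tau=\frac{3-\vartheta^2+\sqrt{(3-\vartheta^2)^2+8\vartheta^2}}{4\vartheta^2}.$$

This variance is $1+2\vartheta^{-2}+O(\vartheta^{-4})$ for large $\vartheta$ and is asymptotic to $9/(2\vartheta^4)$ for small $\vartheta$. It is smooth at the detection threshold $\vartheta=1$, where it equals $4+2\sqrt3$.

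**Isotropic covariates.** Let $\Sigma=I$ and $p/n\to\delta^{-2}\in(1,\infty)$, a case that Lin et al. explicitly exclude. Suppose that $\Gamma_n\to\Gamma\succ0$, and that the Gram matrix of the regression vectors has rank $r$ and converges to a matrix of rank $r$. Taking $U$ to span these vectors gives Assumptions 1–3 with $S=\delta I_r$. Moment methods apply when $\Sigma$ is known (Dicker, 2014). Algorithm 1 is not told that $\Sigma=I$.

## 5. Discussion

Valid root-$n$ inference on a partial correlation does not require learning a projection that preserves it. With finitely many weak factors, the price of not knowing their directions is the replacement of $\Gamma$ by $V$ in (4).

The results have three main limits. They are Gaussian and asymptotic, and we report no simulations. They are not uniform near a failure of (2), nor do they cover relevant factors whose strength is much larger than $\kappa$ but too small for Assumption 3. Finally, when $p\asymp n$ they require an essentially flat bulk. We have not found the bound for a general bulk in that regime.

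## Appendix A. The extremal function

Write $I_{m+r}=(J_0,J)$, where $J_0$ has $m$ columns and $J$ has $r$. Let $\mathbb D=\{s\in\mathbb C:|s-\delta|\le1\}$ and $z=s-\delta$. Function arguments always refer to $s$. Call a function *regular* if it is analytic near $\mathbb D$, and *real* if it is real for real $s$.

On the boundary $z=e^{\mathrm i\omega}$, the harmonic measure at $s=0$ is $d\mu=(1-\delta^2)|s|^{-2}d\omega/2\pi$. For regular $f$, put $f_+=(f-f(0))/s$ and

$$\|f\|_\delta^2=|f(0)|^2+\int|f_+|^2\frac{d\omega}{2\pi}
=\frac{\int|f|^2d\mu-\delta^2|f(0)|^2}{1-\delta^2}.\tag{8}$$

For matrices, $|\cdot|$ is the Frobenius norm.

Call a regular $(m+r)\times m$ function $u$ *admissible* if

$$J^\top(C-sI)u(s)=0,\qquad J_0^\top u(0)=I_m.\tag{9}$$

All admissible functions have the same value $u_0=J_0-JS^{-1/2}B$ at zero, and $u_0^\top Cu_0=\Gamma$. Define

$$\mathcal V(u)=2\|C^{1/2}uDu^\top C^{1/2}\|_\delta^2,\qquad \Pi(s)=\{(1+\delta z)C^{-1}-zI\}J.$$

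**Lemma 5.** *There is a real rational admissible function $u_\circ=k+\Pi\gamma$, with $k$ real and constant and $\gamma$ real and regular. It satisfies $u_\circ^*Cu_\circ=V$ on $\partial\mathbb D$ and $\mathcal V(u_\circ)=\sigma_*^2$. Every admissible $u$ satisfies*

$$\int u^*Cu\,d\mu=V+\int(u-u_\circ)^*C(u-u_\circ)\,d\mu.\tag{10}$$

*Proof.* Use coordinates $(c,\xi)$ defined by $u=J_0c+JS^{-1/2}(\xi-Bc)$. Then $u^*Cu'=c^*\Gamma c'+\xi^*\xi'$ and $J^\top Cu=S^{1/2}\xi$. The matrices $J$ and $C^{-1}J$ have coordinates $(0,S^{1/2})$ and $(-\Gamma^{-1}B^\top S^{-1/2},S^{-1/2})$.

The map $\varphi=s/(1+\delta z)$ sends $\mathbb D$ onto the closed unit disc and fixes zero. The first condition in (9) becomes

$$\xi=\varphi(\Phi\xi-\Psi c).$$

Also, $-(1-\delta^2)(1+\delta z)^{-1}\Pi S^{-1/2}$ has coordinates $(\Gamma^{-1}\Psi^\top,\varphi I-\Phi)$.

Set $c_0=I$, $\xi_0=0$ and $\xi_1=-\Psi$. For $i\ge1$ define

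$$P\xi_{i+1}=(P^{-1}+\Psi\Gamma^{-1}\Psi^\top)^{-1}\Phi\xi_i,\qquad c_i=\Gamma^{-1}\Psi^\top P\xi_{i+1}.$$

Then $\xi_{i+1}=\Phi\xi_i-\Psi c_i$ for $i\ge0$. For $i\ge1$, equation (3) gives $\xi_i=P\xi_i-\Phi P\xi_{i+1}$, and hence

$$\xi_i^\top P\xi_i-\xi_{i+1}^\top P\xi_{i+1}=\xi_i^\top\xi_i+c_i^\top\Gamma c_i.$$

The sequences therefore decay geometrically. So $c=\sum c_i\varphi^i$ and $\xi=\sum\xi_i\varphi^i$ define a real rational admissible $u_\circ$.

With $\tilde\gamma=\sum_{i\ge0}P\xi_{i+1}\varphi^i$, comparison of coefficients gives

$$c=\Gamma^{-1}V+\Gamma^{-1}\Psi^\top\tilde\gamma,\qquad \xi=-\Phi P\Psi+(\varphi I-\Phi)\tilde\gamma .$$

This is the required representation, and it shows that $k^\top Cu_0=V$.

On $\partial\mathbb D$ we have $\Pi^*C=\bar zJ^\top(sI-C)$. Thus $u_\circ^*Cu=k^\top Cu$ there for every admissible $u$. Integrating gives $\int u_\circ^*Cu\,d\mu=V$, which proves (10). The regular function $k^\top Cu_\circ$ is Hermitian on the boundary, so it is constant and equal to $V$. Now (8) gives $\mathcal V(u_\circ)=\sigma_*^2$. ∎

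## Appendix B. Proof of Theorem 1

From now on $\eta_j\in\mathbb R^n$ denotes the vector of sample scores, and $d_j=\lambda_j/\kappa$. Put

$$\mathbf L=\mathbf ZU/\sqrt\kappa,\qquad \mathbf E=\sum_j\eta_jb_j^\top,\qquad \mathbf T=[\mathbf W-\mathbf E,\ \mathbf L].$$

The rows of $\mathbf T$ are independent $N(0,C_n)$ vectors with $C_n\to C$, and $\mathbf T$ is independent of the $\eta_j$.

The algorithm is unchanged if $K$ is multiplied by a positive number or shifted by a multiple of $I$. We may therefore take

$$K=K_0+\frac1n\mathbf L\mathbf L^\top,\qquad K_0=\frac1n\sum_jd_j\eta_j\eta_j^\top-\frac1n\sum_{j\in\mathcal B}d_jI .$$

### B.1 The limiting spectrum

The spectral distributions of $K_0$ and $K$ converge in probability to a law $\nu$ with a density that is positive exactly on $(\delta-2,\delta+2)$. For nonreal $x$, its transform $g=\int(x-y)^{-1}d\nu(y)$ is given by

$$x=\delta+\zeta+1/\zeta,\qquad 1/g=\delta+1/\zeta,\qquad|\zeta|<1.\tag{11}$$

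To see this, first discard the indices outside $\mathcal B$, which contribute a matrix of rank $o(n)$. For $\delta>0$, the claim is then the theorem of Marchenko and Pastur (1967). For $\delta=0$ it is a weighted form of the semicircle law of Bai and Yin (1988), which we verify.

Let $R=(x-K_0)^{-1}$ and $g_n=\operatorname{tr}R/n$. Removing $d_j\eta_j\eta_j^\top/n$ changes $\operatorname{tr}R$ by $O(d_j|\eta_j|^2/n)$. Since $\sum d_j^2=n$, the Efron–Stein inequality gives $\operatorname{var}g_n=O(1/n)$. Two applications of the resolvent identity give

$$\mathbb E(\eta_j^\top R\eta_j-\operatorname{tr}R)=nd_j\{\mathbb Eg_n^2+O(d_j+1/n)\}.$$

Multiplying by $d_j/n^2$ and summing yields $x\,\mathbb Eg_n-1=\mathbb Eg_n^2+o(1)$. The sign of $\operatorname{Im}g_n$ selects the root in (11).

It follows that $\hat x_k\to x_k$ in probability, for distinct nonreal constants $x_k$. The corresponding $g_k$ are distinct and nonreal, and $|\zeta_k|\le\varrho<1$ with $\varrho$ independent of $N$.

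Put $e_g(s)=(1-gs)^{-1}$, so that $(e_g)_+=\zeta/(1-\zeta z)$. By (8) and (11),

$$\langle e_g,e_{g'}\rangle_\delta=\frac1{1-\bar\zeta\zeta'}=\int\frac{d\nu(y)}{\bar g(\bar x-y)\,g'(x'-y)}.\tag{12}$$

Hence $e_g\mapsto\{g(x-y)\}^{-1}$ extends to an isometry $\mathcal I$ from the closed span of the $e_g$ into $L^2(\nu)$. We have $e_ge_{g'}=(ge_g-g'e_{g'})/(g-g')$. Using continuity when $g=g'$, this gives

$$\mathcal I(e_{\bar g_k}e_{g_l})=\omega_{kl},\qquad
\omega_{kl}(y):=\frac{(\bar x_k-y)^{-1}(x_l-y)^{-1}}{\int(\bar x_k-y')^{-1}(x_l-y')^{-1}d\nu(y')}.\tag{13}$$

The denominator is nonzero by (12).

### B.2 The limiting weights

Define

$$v_k=(I-g_kJJ^\top C)^{-1}J_0,\qquad \beta_k=S^{-1/2}J^\top Cv_k=(I-g_kS)^{-1}B .$$

For a stack $a$ of complex $m\times m$ matrices, put $u_a=\sum_ke_{g_k}v_ka_k$ and $\beta a=\sum_k\beta_ka_k$. Since $J^\top v_k=g_kJ^\top Cv_k$, we have $J^\top(C-sI)u_a=S^{1/2}\beta a$. So $u_a$ is admissible exactly when

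$$\mathbb 1^\top a=I,\qquad\beta a=0.\tag{14}$$

These constraints have full row rank when $N>r$. Indeed, suppose that $y^*(I-g_kS)^{-1}B$ equals the same row vector $c$ for all $k$. The rational function $y^*(I-gS)^{-1}B-c$ has numerator of degree at most $r$ and has $N$ zeros, so it vanishes identically. Letting $g\to\infty$ gives $c=0$, and then (2) gives $y=0$.

Let $\mathcal H_{kl}=v_k^*Cv_l/(1-\bar\zeta_k\zeta_l)$. Then $\operatorname{tr}(a^*\mathcal Ha)=\|C^{1/2}u_a\|_\delta^2$, so $\mathcal H\succ0$. Let $a^N$ be the unique minimizer of this form under (14). By uniqueness, $u_N:=u_{a^N}$ is real. Define $\sigma_N^2=\mathcal V(u_N)$, which is at least $(1-\rho^2)^2$ by (8).

We now show that $u_N\to u_\circ$ geometrically, uniformly on $\mathbb D$. Use the variable $w=1/z$. Choose a polynomial $\chi$, of degree $d$ and with all zeros in $|w|<1$, such that $\chi u_\circ/w$ is a polynomial in $w$. For $N>d$ put

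$$F_N(w)=\prod_{k\le d}(w-\zeta_k)\prod_{k>d}\frac{w-\zeta_k}{1-\bar\zeta_kw}.$$

Let $Q_N$ be the Hermite interpolant of $F_N$, of degree below $d$, at the zeros of $\chi$.

On a fixed circle of radius below one enclosing these zeros, $|F_N|=O(q_0^N)$ for some $q_0<1$. Hermite's integral formula gives the same bound for the coefficients of $Q_N$. On $|w|=1$ we have $|F_N|\ge(1-\varrho)^d$. Therefore $\psi=1-Q_N/F_N$ is regular and equals $1+O(q_0^N)$ on $\mathbb D$.

For large $N$, the function $u'=\psi u_\circ/\psi|_{s=0}$ is admissible. It vanishes at $s=\infty$, and its only possible poles are simple ones at $s=1/g_k$. By (9), the columns of its residue at $1/g_k$ lie in the column space of $v_k$. Hence $u'=u_a$ for some $a$ satisfying (14).

By (8) and (10), $C^{1/2}u_N$ is at least as close to $C^{1/2}u_\circ$ in $L^2(\mu)$ as $C^{1/2}u'$ is. Thus $\|u_N-u'\|_{L^2(\mu)}=O(q_0^N)$.

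The entries of $u_N-u'$ lie in the span of the functions $(1-\zeta_kz)^{-1}$. In $L^2(d\omega/2\pi)$, this span has the uniformly bounded orthonormal basis

$$\frac{\sqrt{1-|\zeta_k|^2}}{1-\zeta_kz}\prod_{l<k}\frac{z-\bar\zeta_l}{1-\zeta_lz},\qquad k\le N.$$

Consequently $\sup_{\mathbb D}|u_N-u_\circ|=O(\sqrt Nq_0^N)$. This proves $|\sigma_N^2-\sigma_*^2|\le cq^N$ for any $q\in(q_0,1)$.

### B.3 Expansion of the sample matrices

Write $R^0(x)=(x-K_0)^{-1}$. We first show that

$$|R^0(\mathrm i)\mathbf E|^2=o_p(\sqrt n).\tag{15}$$

Let $\mathcal E$ be the event that at least $n/2$ eigenvalues of $K_0$ lie in $[-4,4]$. Its probability tends to one. Changing the sign of one $\eta_j$ leaves $K_0$ unchanged, so

$$\mathbb E\,1_{\mathcal E}|R^0(\mathrm i)\mathbf E|^2=\sum_j|b_j|^2\,\mathbb E\,1_{\mathcal E}|R^0(\mathrm i)\eta_j|^2 .$$

Let $R^{(j)}$ be the resolvent at $\mathrm i$ with $d_j\eta_j\eta_j^\top/n$ removed. The Sherman–Morrison formula and the identity $|\operatorname{Im}\eta_j^\top R^{(j)}\eta_j|=|R^{(j)}\eta_j|^2$ give

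$$|R^0(\mathrm i)\eta_j|^2\le\min\Big\{|\eta_j|^2,\ \frac{n^2}{d_j^2|R^{(j)}\eta_j|^2}\Big\}.$$

On $\mathcal E$, the reduced matrix has at least $n/2-1$ eigenvalues in $[-4,4]$. Given any such reduced matrix, $17|R^{(j)}\eta_j|^2$ dominates a chi-squared variable with at least $n/2-1$ degrees of freedom. The $j$th expectation is therefore $O\{n(1+d_j)^{-2}\}$, and Assumption 3 gives (15).

We will use the following fact to handle the random nodes. If an analytic random function has locally bounded second moments, then Cauchy's formula bounds it and its derivatives in probability, uniformly on compact sets.

For $x$ in a compact subset of $\mathbb C\setminus\mathbb R$, we have $|R^0(x)\mathbf E|\le c|R^0(\mathrm i)\mathbf E|$. Conditioning on the $\eta_j$ and using the fact above shows that $\mathbf T^\top R^0(x)\mathbf E$ and $\mathbf T^\top R^0(x)R^0(x')\mathbf E$ are $o_p(n^{1/4})$, locally uniformly.

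The resolvent identity gives exactly

$$R_k\mathbf W=R^0(\hat x_k)(\mathbf T\tilde v_k+\mathbf E),\qquad \tilde v_k=J_0+J\,\mathbf L^\top R_k\mathbf W/n.\tag{16}$$

Substitute the first equation into the second. Since $\mathbf T^\top R^0(\hat x_k)\mathbf T/n\to g_kC$, we obtain $\tilde v_k\to v_k$ in probability. Because $J_0^\top\tilde v_k=I$, we also have

$$\tilde v_k^*C_n\tilde v_l=\Gamma_n+\tilde\beta_k^*\tilde\beta_l,\qquad \tilde\beta_k:=S_n^{-1/2}J^\top C_n\tilde v_k\xrightarrow{p}\beta_k .$$

Let $y_i$ be the eigenvalues of $K_0$, and let $T_i$ be the rows of $\mathbf T$ in its eigenbasis. Given $K_0$, these rows are independent $N(0,C_n)$ vectors. The process

$$n^{-1/2}\sum_i(x-y_i)^{-1}(x'-y_i)^{-1}(T_iT_i^\top-C_n)$$

has locally bounded second moments. Replacing the random nodes by their limits therefore changes it by $o_p(1)$. By interlacing, replacing $K$ by $K_0$ changes $\operatorname{tr}(R_k^*R_l)$ by $O_p(1)$.

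Combining these facts with (15) and (16) gives

$$\hat{\mathcal G}_{kl}=\Gamma_n+\tilde\beta_k^*\tilde\beta_l+n^{-1/2}\mathcal X_{kl},\qquad \hat{\mathcal H}\xrightarrow{p}\mathcal H,\tag{17}$$

where

$$\mathcal X_{kl}=v_k^*\Big\{n^{-1/2}\sum_i\omega_{kl}(y_i)(T_iT_i^\top-C_n)\Big\}v_l+o_p(1).$$

### B.4 Asymptotic normality

Put $\mathcal H'=\hat{\mathcal H}+n^{-1/6}\mathcal X$, which tends to $\mathcal H\succ0$. By (17), with probability tending to one, $\mathcal T\succ0$ and $\hat a$ minimizes

$$n^{1/3}|\tilde\beta a|^2+\operatorname{tr}(a^*\mathcal H'a)\qquad\text{subject to }\mathbb 1^\top a=I.$$

The constraints (14) have full row rank. Hence there are $\tilde a\to a^N$ in probability with $\mathbb 1^\top\tilde a=I$ and $\tilde\beta\tilde a=0$. Comparison with $\tilde a$ shows that $\hat a=O_p(1)$, that $\tilde\beta\hat a\to0$, and then, by uniqueness of $a^N$, that $\hat a\to a^N$.

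There is also a point satisfying the same two constraints within $O_p(|\tilde\beta\hat a|)$ of $\hat a$. Comparison with this point gives $n^{1/3}|\tilde\beta\hat a|^2=O_p(|\tilde\beta\hat a|)$, so $|\tilde\beta\hat a|^2=O_p(n^{-2/3})$. Therefore

$$\sqrt n(\hat\Gamma-\Gamma_n)=(a^N)^*\mathcal Xa^N+o_p(1).$$

The delta method now gives

$$\sqrt n(\hat\rho_N-\rho_n)=n^{-1/2}\sum_i\operatorname{tr}\{\Omega(y_i)(T_iT_i^\top-C_n)\}+o_p(1),$$

where, by (13),

$$\Omega=\sum_{k,l}\omega_{kl}\,v_la^N_lD(a^N_k)^*v_k^*=\mathcal I(u_NDu_N^\top).$$

The function $\Omega$ is real, symmetric, bounded and continuous. Lyapunov's theorem, applied given $K_0$, yields a normal limit with variance

$$2\int\operatorname{tr}\{(\Omega C)^2\}\,d\nu=\mathcal V(u_N)=\sigma_N^2 .$$

Finally, $\hat{\mathcal G}_{kl}\to v_k^*Cv_l$, and the scalar weights in Step 4 converge uniformly to $\omega_{kl}$. So $\hat\sigma_N^2$ converges to the same integral. ∎

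## Appendix C. Proofs of Theorem 2 and Corollary 3

Under $\bar{\mathbb P}_h$, the conditional law of $\mathbf Z$ given $(\mathbf W,K)$ is uniform on an orbit of the orthogonal group and does not depend on $h$. It is therefore enough to study $(\mathbf W,K)$. Here $\mathbf T=[\mathbf W,\mathbf L]$ has row covariance $C_h=C+h\Delta/\sqrt n$. Write $\operatorname{sym}A=(A+A^\top)/2$.

### C.1 The least favorable direction

Let $f=u_\circ Du_\circ^\top$ and $A=f(0)+zf_+=\sum_{j\ge0}A_jz^j$. By (8) and Lemma 5,

$$2\sum_j\operatorname{tr}(A_jCA_jC)=\sigma_*^2.\tag{18}$$

We claim that

$$A=A^\circ+\operatorname{sym}(\Pi F^\top)\tag{19}$$

for a real symmetric constant $A^\circ$ and a real regular $F=\sum_lF_lz^l$.

Consider functions of the form "a constant plus $\Pi$ times a regular function". The function $u_\circ$ has this form. Since $\Pi$ is affine, so does $(u_\circ)_+=\Pi'\gamma(0)+\Pi\gamma_+$. Hence so does $z(u_\circ)_+=u_\circ-u_0-\delta(u_\circ)_+$. Expanding

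$$A=u_0Du_0^\top+\operatorname{sym}\{z(u_\circ)_+D(u_\circ+u_0)^\top\}$$

now proves (19).

Next, $A$ is orthogonal to $\operatorname{sym}(\Pi F^\top)$ in the inner product $\sum_j\operatorname{tr}(A_jCA'_jC)$. Their inner product equals

$$\sum_l\operatorname{tr}\{F_l^\top C(A_lJ+\delta A_{l+1}J-A_{l+1}CJ)\}.$$

The expression in parentheses is the coefficient of $z^l$ in $fJ-f_+CJ$. This function vanishes, because $fCJ=sfJ$ by (9).

Set $\Delta=2CA^\circ C$. The derivative of the Schur complement $\Gamma$ in direction $\Delta$ is $u_0^\top\Delta u_0$. By the orthogonality just shown and (18), the derivative of $\rho$ is

$$\operatorname{tr}(Du_0^\top\Delta u_0)=2\operatorname{tr}(A_0CA^\circ C)=\sigma_*^2.$$

This proves the expansion of $\rho_{n,h}$.

### C.2 An upper bound on the Fisher information

Let $\dot\ell_h$ be the score for $h$ based on $(\mathbf W,K)$. We prove that, for each $t$,

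$$\limsup_n\sup_{|h|\le t}\mathbb E_h\dot\ell_h^2\le\sigma_*^2.\tag{20}$$

**Wick polynomials.** For a polynomial $G$ in the entries of $(\eta_j)_{j\in\mathcal B}$, let ${:}G{:}$ replace each monomial by the corresponding product of Hermite polynomials. For each entry $\eta$, with derivative $\partial$,

$$(\eta-\partial){:}G{:}\ =\ {:}\eta G{:},\qquad \eta\,{:}G{:}\ =\ {:}(\eta+\partial)G{:}.\tag{21}$$

The inner product of two Wick monomials is the number of bijections between their factors that match equal variables. In particular, different degrees are orthogonal.

Put $M_e=n^{-1}\sum_{j\in\mathcal B}d_j^e\eta_j\eta_j^\top$ and $M=M_1$. For fixed $l\ge0$ and $i\ge1$,

$$\mathbb E|{:}M^l{:}|^2=n+O(1),\qquad \mathbb E({:}\operatorname{tr}M^i{:})^2=O(1),\qquad \mathbb E|{:}(\operatorname{tr}M^i)M^l{:}|^2=O(n).\tag{22}$$

To prove the first formula, expand an entry of $M^l$ over walks that alternate between $l+1$ row indices and $l$ column indices. The second moment is a sum over pairs of walks with the same endpoints and over bijections between their edges.

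A bijection identifies each index of the second walk with an index of the first. Each free row index contributes a factor $n$. Each free column index contributes $\sum_jd_j^e=O(n)$ for some $e\ge2$. The normalization is $n^{-2l}$.

All $2l+1$ indices of the first walk remain free only for the identity bijection, since a simple path can be traversed in only one way from a given endpoint. That bijection contributes exactly $n$, and each other one contributes $O(1)$. In the other two formulas, the same count leaves at most $2i$ and $2(i+l)+1$ free indices, respectively. This proves (22).

The coefficients of these polynomials are nonnegative. So if the weights $d_j$ in one factor $M$ are replaced by weights of modulus at most $c\,d_j$, the resulting $L^2$ norm is at most $c$ times the original one.

For a real $(m+r)\times(m+r)$ matrix $A'$, define

$$\mathcal W_l(A')=n^{-1/2}\,{:}\operatorname{tr}(A'\mathbf T^\top M^l\mathbf T)-\operatorname{tr}(A'C_h)\operatorname{tr}M^l{:}\,.$$

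This depends only on $\operatorname{sym}A'$, and terms with different $l$ are orthogonal. For symmetric $A'$, the variance formula for Gaussian quadratic forms and (22) give

$$\mathbb E_h\mathcal W_l(A')^2\to2\operatorname{tr}(A'CA'C).\tag{23}$$

The score based on $(\mathbf T,\eta)$ is $\mathcal W_0(C_h^{-1}\Delta C_h^{-1}/2)$, which equals $\mathcal W_0(A^\circ)+o_{L^2}(1)$. Its conditional expectation given $(\mathbf W,K)$ is $\dot\ell_h$.

**Terms with zero conditional mean.** For a column $\mathbf L_a$ of $\mathbf L$ and $j\in\mathcal B$, the operator

$$\mathcal D_{aj}=d_j\,\eta_j\cdot\partial_{\mathbf L_a}-\mathbf L_a\cdot\partial_{\eta_j}$$

annihilates $\mathbf W$ and $K$. Its adjoint under the Gaussian law is

$$\mathcal D_{aj}^\dagger=d_j\,\eta_j\cdot\{(\mathbf TC_h^{-1}J)_a-\partial_{\mathbf L_a}\}-\mathbf L_a\cdot(\eta_j-\partial_{\eta_j}).$$

Integration by parts against smooth compactly supported functions of $(\mathbf W,K)$ shows that $\mathbb E_h(\mathcal D_{aj}^\dagger G\mid\mathbf W,K)=0$ for every polynomial $G$. In particular,

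$$\Xi_l=n^{-3/2}\sum_{a\le r}\sum_{j\in\mathcal B}d_j\,\mathcal D_{aj}^\dagger\,{:}\eta_j^\top M^l(\mathbf TF_l)_a{:}$$

has conditional mean zero. By (21),

$$\sqrt n\,\Xi_l={:}\operatorname{tr}(J^\top C_h^{-1}\mathbf T^\top Q_l\mathbf TF_l)-\operatorname{tr}(J^\top F_l)\operatorname{tr}Q_l-\operatorname{tr}(J^\top\mathbf T^\top M^{l+1}\mathbf TF_l){:},$$

where

$$\begin{aligned}Q_l&=\frac1n\sum_{j\in\mathcal B}d_j^2(\eta_j+\partial_{\eta_j})(\eta_j^\top M^l)\\
&=M_2M^l+M^l+\frac1n\sum_{i+i'=l-1}\big\{M^iM_3M^{i'}+\operatorname{tr}(M^iM_3)M^{i'}\big\}.\end{aligned}$$

Assumption 1 gives $|d_j^2-\delta d_j|=o(1)\,d_j$ uniformly on $\mathcal B$. By (22) and the remark on weights,

$$\mathbb E|{:}Q_l-M^l-\delta M^{l+1}{:}|^2=o(n).$$

Centering the last term of $\sqrt n\,\Xi_l$ requires a bounded multiple of ${:}\operatorname{tr}M^{l+1}{:}$, which is $O_{L^2}(1)$. Therefore, uniformly in $|h|\le t$,

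$$\Xi_l=\mathcal W_l(C^{-1}JF_l^\top)+\mathcal W_{l+1}\{(\delta C^{-1}-I)JF_l^\top\}+o_{L^2}(1).$$

The two matrices here are the coefficients of $z^l$ and $z^{l+1}$ in $\Pi F_l^\top z^l$.

Now add $\sum_{l\le l_0}\Xi_l$ to the complete-data score. Its conditional expectation is still $\dot\ell_h$. By Jensen's inequality and (23), the left side of (20) is at most $2\sum_j\operatorname{tr}(A'_jCA'_jC)$, where

$$\sum_jA'_jz^j=A^\circ+\operatorname{sym}\Big(\Pi\sum_{l\le l_0}F_l^\top z^l\Big).$$

Let $l_0\to\infty$. Since $F$ is regular, (18) and (19) give (20).

### C.3 Local asymptotic normality

Theorem 1 applies along every bounded sequence $h_n$, so its convergence is uniform over bounded $h$. Choose $N_n\to\infty$ sufficiently slowly and put $\theta_n=\sqrt n(\hat\rho_{N_n}-\rho)$. This is a function of $(\mathbf W,K)$. For every $h$, under $\bar{\mathbb P}_h$,

$$\theta_n-h\sigma_*^2\xrightarrow{d}G\sim N(0,\sigma_*^2).$$

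Let $\psi$ be smooth with compact support, and write $\psi_h=\psi(\theta_n-h\sigma_*^2)$. Then

$$\frac d{dh}\mathbb E_h\psi_h=\mathbb E_h\psi_h\dot\ell_h-\sigma_*^2\,\mathbb E_h\psi'(\theta_n-h\sigma_*^2).$$

The integral of the left side over $[-t,t]$ tends to zero. Using (20) and $\sigma_*^2\mathbb E\psi'(G)=\mathbb EG\psi(G)$, we obtain

$$\limsup_n\int_{-t}^t\mathbb E_h(\dot\ell_h-\psi_h)^2dh\le2t\,\mathbb E\{G-\psi(G)\}^2 .$$

Fix $b>0$. We can choose $\psi$ to equal the identity on $[-b-t\sigma_*^2,\,b+t\sigma_*^2]$ while making the right side arbitrarily small. Hence

$$\int_{-t}^t\mathbb E_h\,1_{\{|\theta_n|\le b\}}\,|\dot\ell_h-\theta_n+h\sigma_*^2|\,dh\to0.\tag{24}$$

For any function $\phi$ of $(\mathbf W,K)$ with $|\phi|\le1$, consider

$$h\mapsto\mathbb E_h\big[\phi\,1_{\{|\theta_n|\le b\}}\exp(-h\theta_n+h^2\sigma_*^2/2)\big].$$

Its derivative is bounded by a constant times the integrand in (24). Integrating from $0$ to $h$ and taking the supremum over $\phi$ gives

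$$\mathbb E_0\,1_{\{|\theta_n|\le b\}}\Big|e^{-h\theta_n+h^2\sigma_*^2/2}\,\frac{d\bar{\mathbb P}_h}{d\bar{\mathbb P}_0}-1\Big|\to0.$$

Since $\theta_n$ is tight, (6) follows.

The limit experiment has information $\sigma_*^2$, and the target has derivative $\sigma_*^2$. Under local asymptotic normality, the Hájek–Le Cam theorem bounds the local minimax risk below by the risk of a centered normal variable whose variance is the squared derivative divided by the information (van der Vaart and Wellner, 1996, Theorem 3.11.5). That variance is $\sigma_*^2$.

The supremum over $O$ is at least the Haar average, which gives "$\ge$" in (7). Theorem 1, followed by $N\to\infty$, gives "$\le$". ∎

**Proof of Corollary 3.** The first two claims follow from Theorem 1. For the last, $\phi_n$ has asymptotic level at most $\alpha$ under $\bar{\mathbb P}_0$. By (6), the Neyman–Pearson lemma and Le Cam's third lemma, its power under $\bar{\mathbb P}_h$ obeys the stated bound. The infimum over $O$ is at most this average power. ∎

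## Appendix D. Proof of Proposition 4

For $\delta=0$ we have $\varphi=s$, and $\mu$ is uniform on the circle. Consider the column of an admissible function that corresponds to $A\in\{Y,X\}$. Its Taylor coefficients satisfy $\xi_i=Bc_i+S\xi_{i+1}$ and $\xi_0=0$, and $c_0$ is the coordinate vector for $A$.

When $\|S\|\le1/2$, the recursion gives $\xi_i=\sum_{l\ge i}S^{l-i}Bc_l$, so $\sum|\xi_i|^2\le4\|B\|^2\sum|c_i|^2$. By (10), $V_{AA}$ is therefore within constant factors of the infimum of $\sum_{i\ge0}|c_i|^2$ over geometrically decaying sequences with

$$B_A+\sum_{i\ge1}\vartheta^iS_0^iBc_i=0 .$$

There is a solution supported on $i\le k_A$ with $c_i=O(\vartheta^{-i})$. Hence $V_{AA}=O(\vartheta^{-2k_A})$.

For the reverse bound, the case $k_A=0$ is immediate from $V\succeq\Gamma$. If $k_A\ge1$, choose $y$ orthogonal to $\operatorname{col}[S_0B,\dots,S_0^{k_A-1}B]$ with $y^\top B_A=1$. The constraint and the Cauchy–Schwarz inequality give $1\le c\,\vartheta^{k_A}(\sum|c_i|^2)^{1/2}$. Thus $V_{AA}\asymp\vartheta^{-2k_A}$. Since $V_{12}^2\le V_{11}V_{22}$, the first claim follows from (5).

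Under alignment, both columns of $B$ are nonzero multiples of one vector $b$. By (2), the vectors $b,S_0b,\dots,S_0^{r-1}b$ are independent, so $k_Y=k_X=r$.

Finally, suppose that $S_0$ has distinct eigenvalues, and choose a cyclic vector $b$. For $B=(b,S_0^kb)$, the columns of $[B_Y,S_0B,\dots,S_0^kB]$ are $b,S_0b,\dots,S_0^{2k}b$ in some order. They are independent if $2k<r$, and the last $2k$ of them span $\mathbb R^r$ if $2k\ge r$.

Each of these properties is the nonvanishing of a minor that is polynomial in $B$, so it holds for almost every $B$. This gives $k_Y=\lceil r/2\rceil$. The same argument applies to $X$. ∎
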